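# LIMIT LAWS FOR MULTIVALUED MAPPINGS OF ASYMPTOTICALLY NORMAL SEQUENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which random closed subsets of $\mathbb R^n$ occur as limits in King's central limit theorem for almost surely semi-differentiable multifunctions, when the underlying sequence has a centered Gaussian limit in a separable Banach space. A law $P$ occurs for some such sequence if and only if its support is invariant under dilations and, for each open $U$ with $P(U)>0$, the probability $P(tU)$ decays at most at a Gaussian rate. An exact criterion is also given for each fixed Gaussian limit of infinite rank. In particular, the homogeneous Poisson process occurs exactly when $n\le2$.

For real functions that are Hadamard differentiable in every direction, the limit laws are exactly those which, on each open half-line, either vanish or have full support and a logarithmically Gaussian tail. They can be purely atomic. For vector functions, a large deviation principle with locally connected level sets is necessary. It is sufficient when the support is a convex cone on which the rate function is locally bounded.

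## 1. Introduction

King [1], [2] extended the delta method to multivalued mappings. Let $Z$ be a separable Banach space, let $X=\mathbb R^n$, let $F:Z\rightrightarrows X$ be closed-valued and measurable, and let $\bar x\in F(\bar z)$. Suppose that $\tau_\nu\downarrow0$ and

$$\tau_\nu^{-1}[\mathbf z_\nu-\bar z]\xrightarrow[\mathcal D]{}\mathfrak z. \tag{1.1}$$

If $F$ is almost surely semi-differentiable with respect to the law $\mu$ of $\mathfrak z$, then by [1; Theorem 2.2]

$$\tau_\nu^{-1}[F(\mathbf z_\nu)-\bar x]\xrightarrow[\mathcal D]{}F'_{\bar z,\bar x}(\mathfrak z) \tag{1.2}$$

in the space $\mathcal F(X)$ of closed subsets of $X$. We assume throughout that $\mu$ is centered Gaussian. Every such $\mu$ arises from sample means. In the classical delta method the possible limits are then the centered Gaussian laws. This paper asks what the possible limits are in (1.2).

The answer is a single inequality. Write $\mathbb B$ for the closed unit ball of $Z$, and suppose that $\mu$ has *infinite rank*, i.e. infinite-dimensional support. We prove that a law $P$ on $\mathcal F(X)$ is the limit in (1.2) for some $F$ if and only if for every open $U\subset\mathcal F(X)$ with $P(U)>0$ there is $c>0$ such that

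$$P(tU)\ \ge\ w_c(t):=c\,e^{-t^2/c}\,\mu(ct\,\mathbb B)\qquad\text{for all }t>0. \tag{1.3}$$

If $F$ is a function and differentiability is required in every direction, the limit must satisfy a full large deviation principle. Our second theorem is a converse to this fact, for a suitable $\mu$. It gives a complete classification when $n=1$. When $n\ge2$ it applies to laws whose support is a convex cone on which the rate function is locally bounded. For these there is exactly one further obstruction: the level sets of the rate function must be locally connected.

Earlier work starts from a mapping and computes or estimates its limit; see King and Rockafellar [3], Shapiro [4], Dümbgen [5], and Fang and Santos [6]. Restrictions on the limit are known for special classes. A continuous convex real derivative is a supremum of linear functionals, so by Tsirel'son [7] its law is absolutely continuous away from its left endpoint; see also [8]. DasGupta and Shepp [9] construct nonlinear functions of Gaussian vectors with certain prescribed laws. We know of no earlier description of the whole class of limits, even for real functions.

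Several known ideas enter our proofs. The mutual singularity of the dilates of an infinite-dimensional Gaussian measure goes back to Cameron and Martin [10]. Without the homogeneity that a derivative must have, laws were represented by almost everywhere continuous maps by Blackwell and Dubins [11], and by continuous maps onto Peano spaces by Schoenfeld [12]. The use of connected supports to obtain uniformly small displacements is familiar in optimal transport [13].

Three examples show what is at stake.

**Example 1.1.** The limits computed in [1] for smooth constraint systems are Gaussian random polyhedra. Can a set as different from these as a homogeneous Poisson process be a limit too? It can on the line and in the plane, but in no higher dimension (Example 2.9).

**Example 1.2.** King interprets $d(0,F'_{\bar z,\bar x}(\mathfrak z))$ as a measure of the residual uncertainty in the estimate $F(\mathbf z_\nu)$. Corollary 3.2 lists the laws this quantity can have when $\mu$ has infinite rank.

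**Example 1.3.** Tests based on the directional delta method use quantiles of the limit law, so one would like that law to have no atoms away from the origin. For finite rank this follows from polar coordinates. For functionals of the empirical distribution function it can fail completely: the limit may be carried by the dyadic rationals (Example 4.5).

We assume familiarity with Kuratowski convergence, under which $\mathcal F(X)$ is compact and metrizable [14]. The dilation $(t,A)\mapsto tA$ is continuous on $(0,\infty)\times\mathcal F(X)$. A *cone* is a set invariant under multiplication by all $t>0$, and a map $g$ is *homogeneous* if $g(tz)=tg(z)$ for $t>0$. The image of a measure $\alpha$ under $T$ is written $T_*\alpha$, and $|\cdot|$ is the Euclidean norm.

A law $P$ on a separable Banach space has *tail rate* $I$ if $I$ is a $[0,\infty]$-valued function with compact level sets and

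$$-\inf_{\operatorname{int}E}I\le\liminf_{t\to\infty}t^{-2}\log P(tE)\le\limsup_{t\to\infty}t^{-2}\log P(tE)\le-\inf_{\operatorname{cl}E}I$$

for all Borel sets $E$. Such an $I$ is unique. Hence $I(tx)=t^2I(x)$ for $t>0$, and $I(x)>0$ for $x\ne0$.

Let $H$ be the Cameron–Martin space of $\mu$. We use the following standard facts; see [15] for the first three.

**(G1)** $H$ is dense in the support of $\mu$, and the closed balls of $H$ are compact in $Z$.

**(G2)** For $z\in Z$, $h\in H$ and $t>0$ one has $\mu(z+t\mathbb B)\le\mu(t\mathbb B)$ and $\mu(h+t\mathbb B)\ge e^{-|h|_H^2/2}\mu(t\mathbb B)>0$.

**(G3)** $\mu$ has tail rate $|h|_H^2/2$, taken to be infinite off $H$. By the contraction principle, if $g:Z\to X$ is continuous and homogeneous, then $g_*\mu$ has tail rate $I(x)=\inf\{|h|_H^2/2\mid g(h)=x\}$.

**(M1)** If $\alpha,\beta$ are finite Borel measures of equal mass on Polish spaces and $\alpha$ has no atoms, then $\beta=T_*\alpha$ for some Borel map $T$.

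**(M2)** Let $\alpha,\beta$ be finite Borel measures on Polish spaces, and let $\Gamma$ be a closed relation between these spaces. If $\alpha(A)\le\beta(\Gamma(A))$ for all compact $A$, then some measure carried by $\Gamma$ has first marginal $\alpha$ and second marginal at most $\beta$. For equal masses this is Strassen's theorem [16; Theorem 11]. The general case follows by placing the missing mass at an extra point related to everything.

Section 2 contains the main theorem. Section 3 specializes it to selections and distances, and Section 4 treats functions that are differentiable in every direction.

## 2. Limit Laws for Multivalued Mappings

Put $D_t(z)=t^{-1}[F(\bar z+tz)-\bar x]$. As in [1], $F$ is *almost surely semi-differentiable* if

$$F'_{\bar z,\bar x}(z)=\lim_{t\downarrow0,\ z'\to z}D_t(z') \tag{2.1}$$

exists in $\mathcal F(X)$ for $\mu$-almost all $z$.

**Definition 2.1.** A law $P$ on $\mathcal F(X)$ is *$\mu$-attainable* if it is the law of $F'_{\bar z,\bar x}(\mathfrak z)$ for some closed-valued, measurable, almost surely semi-differentiable $F$. It is *$\mu$-thick* if for every open $U$ with $P(U)>0$ inequality (1.3) holds for some $c>0$. A Borel set $W\subset Z\setminus\{0\}$ is *$c$-thin* if

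$$\mu\{z\in W\mid\|z\|\le t\}\le w_c(t)\ \text{ for }0<t\le1,\qquad \mu\{z\in W\mid\|z\|\ge t\}\le w_c(t)\ \text{ for }t\ge1.$$

Note that $w_{\theta c}\le\theta w_c$ for $0<\theta\le1$, and that the support of a $\mu$-thick law is invariant under dilations.

Through Theorem 2.5, $\mu$ has infinite rank. There are then continuous linear functionals $\xi_1,\xi_2,\dots$ that are independent standard normal under $\mu$, and $\sum\xi_i(h)^2\le|h|_H^2$ on $H$. The set

$$S=\Big\{z\ \Big|\ \lim_k\frac1k\sum_{i\le k}\xi_i(z)^2=1\Big\}$$

has full measure. Each open ray from the origin meets $S$ at most once, and a ray that meets $S$ misses $H$.

Write $\hat z=z/\|z\|$. If $K\subset S$ is nonempty and compact, then $z\mapsto\hat z$ is a homeomorphism of $K$ onto its image $\hat K$. Thus every continuous map of $K$ into $X$ or $\mathcal F(X)$ has a continuous homogeneous extension to $\operatorname{cone}K=\{tz\mid t>0,\ z\in K\}$. We may therefore prescribe a derivative freely on $K$. Continuity then constrains its values on the open cones

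$$N(K,\delta)=\{z\ne0\mid d(\hat z,\hat K)<\delta\}.$$

The first lemma shows that the mass so constrained is negligible at all scales simultaneously.

**Lemma 2.2.** *Let $K\subset S$ be nonempty and compact, and let $c>0$. Then $N(K,\delta)\setminus K$ is $c$-thin for all small $\delta$.*

**Proof.** We first show that

$$\mu(t\mathbb B)/\mu(5t\mathbb B)\to0\quad\text{as }t\downarrow0. \tag{2.2}$$

By Riesz's lemma there are $h_1,h_2,\dots\in H\cap\mathbb B$ with $\|h_i-h_j\|>1/2$ for $i\ne j$. The balls $4th_i+t\mathbb B$ are disjoint and lie in $5t\mathbb B$. By (G2), the reciprocal of the ratio in (2.2) is at least $\sum_i\exp(-8t^2|h_i|_H^2)$, which tends to infinity.

*Large $t$.* As $\delta\downarrow0$, the closed sets $A_\delta=\{z\mid\|z\|\ge1,\ d(\hat z,\hat K)\le\delta\}$ decrease to a set that misses $H$. So for some $\delta_0\le c/10$ the set $A_{\delta_0}$ misses the compact set $\{|h|_H^2\le4/c\}$. By (G3), $\limsup t^{-2}\log\mu(tA_{\delta_0})\le-2/c$. The required inequality therefore holds for all $\delta\le\delta_0$ and all $t$ beyond some $t_1\ge1$.

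*Small $t$.* Cover the compact set $[0,1]\hat K$ by $k$ balls of radius $\delta_0$. Then $N(K,\delta_0)\cap t\mathbb B$ is covered by $k$ balls of radius $2\delta_0t\le ct/5$. By (G2) and (2.2) its measure is $o(\mu(ct\mathbb B))$. The required inequality therefore holds for all $\delta\le\delta_0$ and all $t$ below some $t_0\le1$.

*Intermediate $t$.* On $[t_0,t_1]$ the function $w_c$ is bounded away from zero. As $\delta\downarrow0$, the sets $N(K,\delta)\setminus K$ decrease to $\operatorname{cone}K\setminus K$, which misses $S$ and so is null. □

**Lemma 2.3.** *Let $P$ be $\mu$-thick, let $U$ be open with $P(U)>0$, and let $\varepsilon>0$. There is $c=c(U,\varepsilon)>0$ such that every $c$-thin set $W$ carries a Borel map $T:W\to\operatorname{supp}P$ with*

$$T(z)\in\|z\|U\ \text{ for all }z\in W,\qquad T_*(\mu|W)\le\varepsilon P.$$

**Proof.** Fix $y_0\in U\cap\operatorname{supp}P$. Choose a closed neighbourhood $U'$ of $y_0$ and $\lambda>1$ such that $sU'\subset U$ for $\lambda^{-1}\le s\le\lambda$. By thickness there is $c$ with $2w_c(t)\le\varepsilon P(tU')$ for all $t$.

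The relation $\Gamma=\{(z,y)\mid y\in\|z\|U'\}$ is closed in $(Z\setminus\{0\})\times\mathcal F(X)$. Let $A\subset Z\setminus\{0\}$ be compact. Among the norms of its points, let $s$ be the largest that is at most $1$, and $s'$ the smallest that is at least $1$. Omitting a term if $s$ or $s'$ does not exist, we have

$$\mu(A\cap W)\le w_c(s)+w_c(s')\le\varepsilon P(\Gamma(A)),$$

because $\Gamma(A)$ contains $sU'$ and $s'U'$. By (M2) there is a measure $\pi$ on $\Gamma$ with first marginal $\mu|W$ and second marginal at most $\varepsilon P$.

On each shell $W_k=\{z\in W\mid\lambda^k\le\|z\|<\lambda^{k+1}\}$, $k\in\mathbb Z$, use (M1) to choose $T$ carrying $\mu|W_k$ to $\pi(W_k\times\cdot)$. The latter measure is carried by $[\lambda^k,\lambda^{k+1}]U'\cap\operatorname{supp}P$, which lies in $\|z\|U$ for every $z\in W_k$. On the exceptional null set put $T(z)=\|z\|y_0$. □

Given a $\mu$-thick law $P$, call a triple $(W,U,\varepsilon)$ a *cell* if $U$ is open with $P(U)>0$ and $W$ is a $c(U,\varepsilon/2)$-thin open cone. We call $\varepsilon$ the *weight* of the cell. Lemma 2.3 implies $\mu(W)\le\varepsilon$.

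**Lemma 2.4.** *Let $P$ be $\mu$-thick, let $K\subset S$ be a nonempty compact subset of an open cone $W$, and let $T:K\to\operatorname{supp}P$ be continuous. Suppose that $T(z)\in\|z\|U$ on $K$, where $U$ is open, and let $\varepsilon>0$. Then there are an open cone $N$ with null boundary, $K\subset N\subset W$, and countably many cells $(W_i,U_i,\varepsilon_i)$ such that:*

*(i) the $W_i$ are disjoint subsets of $N\setminus\operatorname{cone}K$ and cover almost all of it;*

*(ii) $U_i\subset U$ and $\sum\varepsilon_i\le\varepsilon$;*

*(iii) if $z_k\in W_{i_k}$, $z_k\to z\in K$ and $y_k\in\|z_k\|U_{i_k}$, then $y_k\to T(z)$.*

**Proof.** The formula $u(\hat z)=\|z\|^{-1}T(z)$ defines a continuous map $u:\hat K\to U\cap\operatorname{supp}P$. For each $m\ge1$, cover $K$ by finitely many cones

$$O_{mj}=\{z\ne0\mid\|\hat z-e_{mj}\|<r_{mj}\},\qquad e_{mj}\in\hat K,\quad r_{mj}\le1/m.$$

By avoiding countably many radii we may give them null boundaries. Fix a metric on $\mathcal F(X)$, and let $U_{mj}\subset U$ be an open neighbourhood of $u(e_{mj})$ of diameter at most $1/m$. Then $P(U_{mj})>0$. Choose positive $\varepsilon_{mj}$ with sum at most $\varepsilon$.

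By Lemma 2.2 we can choose $\delta_m$ strictly decreasing to $0$ so that $N_m=N(K,\delta_m)$ has null boundary, $N_m\subset W\cap\bigcup_jO_{mj}$, and $N_m\setminus K$ is $c(U_{mj},\varepsilon_{mj}/2)$-thin for each of the finitely many $j$. Put $N=N_1$ and

$$W_{mj}=(N_m\cap O_{mj})\setminus\Big(\operatorname{cl}N_{m+1}\cup\bigcup_{l<j}\operatorname{cl}O_{ml}\Big).$$

The triples $(W_{mj},U_{mj},\varepsilon_{mj})$ are cells satisfying (i) and (ii).

If $z_k\in W_{m_kj_k}$ converges to $z\in K$, then $m_k\to\infty$, since $d(\hat z_k,\hat K)\ge\delta_{m_k+1}$. Hence $e_{m_kj_k}\to\hat z$, and $\|z_k\|^{-1}y_k\to u(\hat z)$. This gives (iii). □

**Theorem 2.5.** *Let $\mu$ be a centered Gaussian measure of infinite rank on a separable Banach space. A law $P$ on $\mathcal F(X)$ is $\mu$-attainable if and only if it is $\mu$-thick. The "only if" part holds for every rank.*

**Proof.** *Necessity.* Let $G$ be the set where the limit (2.1) exists, and call the limit $D$. Since $D_t(sz)=sD_{st}(z)$, the set $G$ is a cone and $D$ is homogeneous on it.

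If $U$ is open and $P(U)>0$, there is $z\in G\cap\operatorname{supp}\mu$ with $D(z)\in U$. Take a closed neighbourhood $U'\subset U$ of $D(z)$. By (2.1) there is an open neighbourhood $V$ of $z$ with $D_t(V)\subset U'$ for all small $t$. Hence $D(G\cap V)\subset U$, and $D(G\cap tV)\subset tU$ for all $t>0$. By (G1), $V$ contains a ball $h+\delta\mathbb B$ with $h\in H$. Now (G2) gives

$$P(tU)\ge\mu(th+t\delta\mathbb B)\ge e^{-t^2|h|_H^2/2}\mu(t\delta\mathbb B),$$

which implies (1.3).

*Sufficiency.* Let $P$ be $\mu$-thick.

*Step 1: filling a cell.* We claim that for every cell $(W,U,\varepsilon)$ there are a Borel cone $G_W\subset W$ of full measure in $W$ and a continuous homogeneous map $D:G_W\to\mathcal F(X)$ such that

$$D(z)\in\|z\|U,\qquad D_*(\mu|G_W)\le\varepsilon P. \tag{2.3}$$

Take $T$ from Lemma 2.3, with $T_*(\mu|W)\le\varepsilon P/2$, and put $W^1=W$. Given an open cone $W^i$ of positive measure, use Lusin's theorem to choose a compact $K_i\subset S\cap W^i$ on which $T$ is continuous, with $\mu(K_i)\ge\mu(W^i)/2$. Apply Lemma 2.4 to $K_i$, $W^i$, $T$, $U$ and $2^{-i-1}\varepsilon$. It yields an open cone $N^i$ and new cells inside it. Put $W^{i+1}=W^i\setminus\operatorname{cl}N^i$ and continue, stopping if this set is null.

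The cones $N^i$ are disjoint and cover almost all of $W$. Define $D$ on each $\operatorname{cone}K_i$ as the homogeneous extension of $T|K_i$. The image of $\mu$ under this part of $D$ is at most $\varepsilon P/2$. The new cells cover almost all the rest of $W$, and their weights sum to at most $\varepsilon/2$.

Repeat the procedure in every new cell, and so on. The cells of generation $k$ have total weight, and hence total measure, at most $2^{-k}\varepsilon$. So $D$ becomes defined on a Borel cone $G_W$ of full measure in $W$, and its image measure is at most $\sum_{k\ge0}2^{-k-1}\varepsilon P=\varepsilon P$. The target sets are nested by Lemma 2.4(ii). Therefore $D(z)\in\|z\|\tilde U$ whenever $z\in G_W$ lies in a cell $(\tilde W,\tilde U,\tilde\varepsilon)$ of any generation. This proves (2.3).

By homogeneity it suffices to check continuity at a point $z$ of one of the chosen compact sets $K$. The open cone $N$ attached to $K$ is a neighbourhood of $z$. Each point of $G_W\cap N$ lies either in $\operatorname{cone}K$, where $D$ is continuous, or in one of the cells attached to $K$, where Lemma 2.4(iii) applies. The claim follows.

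*Step 2: exhausting $P$.* We construct open cones $V_k$ and measures $P_k$ such that $4^{-k}P\le P_k\le P$ and $P_k$ has mass $\mu(V_k)$. Start with $V_0=Z\setminus\{0\}$ and $P_0=P$.

Given $V_k$ and $P_k$, choose a Borel set $V'\subset V_k$ with half the measure of $V_k$. By (M1) there is $T:V'\to\operatorname{supp}P$ carrying $\mu|V'$ to $P_k/2$. Choose a compact $K\subset S\cap V'$ on which $T$ is continuous, with $\mu(K)\ge\mu(V_k)/3$. Apply Lemma 2.4 with $W=V_k$, $U=\mathcal F(X)$ and $\varepsilon=4^{-k-1}$. Define $D$ on $\operatorname{cone}K$ by extending $T|K$ homogeneously, and on the resulting cells by Step 1.

Then $D$ is homogeneous on a cone of full measure in $N$, it is continuous there by Lemma 2.4(iii), and

$$D_*(\mu|N)\le\tfrac12P_k+4^{-k-1}P\le\tfrac34P_k.$$

We may therefore put $P_{k+1}=P_k-D_*(\mu|N)$ and $V_{k+1}=V_k\setminus\operatorname{cl}N$. Moreover $\mu(V_{k+1})\le\frac23\mu(V_k)$.

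The cones $N$ from the successive stages are open and disjoint. We thus obtain a continuous homogeneous $D$ on a Borel cone $G\subset Z\setminus\{0\}$ of full measure. The mass of $P_k$ tends to zero, so $D_*\mu=P$.

*Step 3: the multifunction.* Let $\{a_i\}$ be a dense sequence in $G$. Put $F(0)=\{0\}$. For $z\ne0$ put $F(z)=D(a_i)$, where $i$ is the first index with $\|a_i-z\|<d(z,G)+\|z\|^2$. Then $F$ is closed-valued and measurable. For $z'\ne0$ we have $t^{-1}F(tz')=D(a)$ for some $a\in G$ with

$$\|a-z'\|<d(z',G)+t\|z'\|^2.$$

If $z'\to z\in G$ and $t\downarrow0$, then $a\to z$. Hence (2.1) holds on $G$ with $(\bar z,\bar x)=(0,0)$ and $F'_{0,0}=D$. □

The measure $\mu$ enters (1.3) only through its small balls, and these can be made arbitrarily light.

**Lemma 2.6.** *Let $\phi$ be positive and nondecreasing on $(0,1]$. There is a centered Gaussian measure $\mu$ of infinite rank on a separable Hilbert space with $\mu(t\mathbb B)\le\phi(t)$ for $0<t\le1/2$.*

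**Proof.** Let $\zeta_k$, $k\ge0$, be independent standard normal vectors in $\mathbb R^{n_k}$. Take $n_k$ so large that $\Pr\{|\zeta_k|^2\le n_k/4\}\le\phi(2^{-k-2})$. Let $\mu$ be the law of $(2^{-k}n_k^{-1/2}\zeta_k)_k$ in the Hilbert sum of these spaces. For $2^{-k-2}<t\le2^{-k-1}$, the $k$-th block alone gives $\mu(t\mathbb B)\le\phi(2^{-k-2})\le\phi(t)$. □

**Corollary 2.7.** *A law $P$ on $\mathcal F(X)$ is $\mu$-attainable for some centered Gaussian $\mu$ if and only if its support is invariant under dilations and*

$$\liminf_{t\to\infty}t^{-2}\log P(tU)>-\infty\quad\text{for every open }U\text{ with }P(U)>0. \tag{2.4}$$

*In that case $Z$ may be taken to be a Hilbert space.*

**Proof.** Necessity follows from (1.3). For sufficiency, let $U_1,U_2,\dots$ list the members of a countable base that have positive probability. Each function $t\mapsto P(tU_i)$ is positive, and it is lower semicontinuous by Fatou's lemma. So it is bounded away from zero on compact subintervals of $(0,\infty)$. Apply Lemma 2.6 to

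$$\phi(t)=\min\{P(sU_i)\mid i\le1/t,\ t\le s\le1\}.$$

Then $P(tU_i)\ge\mu(t\mathbb B)$ for small $t$. Together with (2.4), this gives (1.3) for each $U_i$, and hence for every open set of positive probability. □

**Remark 2.8.** Finite rank is much more restrictive. If $\mu$ has rank $d$ with $2\le d<\infty$, the attainable laws are exactly those of $\mathbf r\mathbf A$, where $\mathbf A$ is any random closed set and $\mathbf r$ is an independent $\chi_d$ variable.

Necessity follows from homogeneity and polar coordinates in $H$. For sufficiency, write $\mathcal F(X)$ as a continuous image of the Cantor set and lift the law of $\mathbf A$ to that set. Compose the quantile function of the lifted law with a continuous, uniformly distributed function on the unit sphere of $H$, and map back to $\mathcal F(X)$. The result is almost everywhere continuous and has the law of $\mathbf A$. Extend it homogeneously and apply Step 3.

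**Example 2.9.** Let $P$ be the law of the Poisson process of unit intensity in $\mathbb R^n$. A base of $\mathcal F(X)$ is formed by the families $U$ of closed sets that miss a compact set $K$ and meet open sets $O_1,\dots,O_k$. If $U\ne\emptyset$, choose disjoint open balls $O_j'\subset O_j\setminus K$. Then

$$P(tU)\ge e^{-t^n\operatorname{vol}K}\prod_{j\le k}\big(1-e^{-t^n\operatorname{vol}O_j'}\big).$$

If $\mu$ has infinite rank, (2.2) shows that $\mu(t\mathbb B)$ vanishes faster than any power as $t\downarrow0$. Hence for $n\le2$ the Poisson process is $\mu$-attainable for *every* $\mu$ of infinite rank.

For $n\ge3$ it is attainable for no $\mu$, because the probability of missing a large ball violates (2.4). Finite rank $d$ never suffices. Indeed, for small $t$ the probability of meeting the $t$-dilates of $k$ disjoint balls is $O(t^{nk})$, whereas $w_c(t)$ is of order $t^d$.

## 3. Limit Laws for Selections

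Thickness is defined in the same words for laws on $X$ or on $[0,\infty]$. It is preserved by any continuous map between these spaces and $\mathcal F(X)$ that commutes with dilations.

As in [1; Section 5], a function $f:Z\to X$ is *Hadamard differentiable* at $\bar z$ if

$$f'(\bar z;z)=\lim_{t\downarrow0,\ z'\to z}t^{-1}[f(\bar z+tz')-f(\bar z)]$$

exists for all $z$. It is *almost surely* Hadamard differentiable if the limit exists for $\mu$-almost all $z$. Linearity in $z$ is not required.

**Theorem 3.1.** *Let $\mu$ be centered Gaussian of infinite rank. For a law $P$ on $X$ the following are equivalent:*

*(i) for some almost surely semi-differentiable closed-valued measurable $F$, the set $F'_{\bar z,\bar x}(\mathfrak z)$ is almost surely a singleton and its selection has law $P$;*

*(ii) $P$ is the law of $f'(\bar z;\mathfrak z)$ for some measurable, almost surely Hadamard differentiable $f$;*

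*(iii) $P$ is $\mu$-thick.*

**Proof.** The map $x\mapsto\{x\}$ embeds $X$ homeomorphically in $\mathcal F(X)$ and commutes with dilations. So $P$ is $\mu$-thick if and only if its image is. Thus (ii) implies (i), and (i) implies (iii) by Theorem 2.5.

Given (iii), carry out Steps 1 and 2 for the image of $P$. Shrink $G$ to the cone of full measure on which $D$ is a singleton. Step 3 then produces a single-valued $F$, which proves (ii). □

**Corollary 3.2.** *Let $\mu$ be centered Gaussian of infinite rank. The possible laws of $d(0,F'_{\bar z,\bar x}(\mathfrak z))$ are exactly the $\mu$-thick laws on $[0,\infty]$.*

**Proof.** The map $A\mapsto d(0,A)$ is continuous and commutes with dilations. So is its right inverse, which sends $r$ to $\{re\}$ for a fixed unit vector $e$, and $\infty$ to $\emptyset$. Apply Theorem 2.5. □

For instance, the Cauchy law satisfies Theorem 3.1(iii) for every $\mu$ of infinite rank. The law with density proportional to $e^{-x^4}$ satisfies it for none.

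## 4. Hadamard Differentiable Functions

If $f$ is Hadamard differentiable in every direction, its derivative is continuous and homogeneous [4], [6]. Conversely, every continuous homogeneous $g:Z\to X$ is its own derivative at $0$. So we must now describe the laws $g_*\mu$. Put $\|g\|=\sup_{\mathbb B}|g|$, which is finite by continuity at $0$. Jumps between cells are no longer allowed, and we shall obtain $g$ by a series of uniformly small corrections.

In the next two statements $P$ is a law on $X$ with tail rate $I$, and we assume that

$$C=\operatorname{supp}P\text{ is a convex cone, and }I(x)\le b|x|^2\text{ on }C\text{ for some }b>0. \tag{4.1}$$

Necessarily $I=\infty$ off $C$. Let $B(x,s)$ denote the open ball in $X$, and put

$$m(R,s)=\inf\{P(B(x,s))\mid x\in C,\ |x|\le R\}.$$

This is positive by compactness. We take $\mu$ of infinite rank such that

$$\text{for all }R,\varepsilon>0:\qquad\mu(r\mathbb B)\le\tfrac12m(R,\varepsilon r)\ \text{ for all small }r>0. \tag{4.2}$$

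Such a $\mu$ exists by Lemma 2.6, applied to $\phi(r)=\frac12m(1/r,r^2)$. For $E\subset X\setminus\{0\}$ write $E^\eta=\bigcup_{x\in E}B(x,\eta|x|)$.

**Lemma 4.1.** *Let $Q_1,Q_2$ be laws on $C$ with tail rate $I$, let $0<\eta\le1/2$, and let $\theta>0$. There is $R$ such that every nonempty Borel set $E\subset C$ with $d(0,E)\ge R$ satisfies*

$$Q_1(E)+e^{-b\,d(0,E)^2}\le\theta\,Q_2(E^\eta).$$

**Proof.** Suppose that the inequality fails for sets $E_j$ with $s_j=d(0,E_j)\to\infty$. Passing to a subsequence, we may assume that $\operatorname{cl}(E_j/s_j)$ converges in $\mathcal F(X)$ to some $E\subset C$. Then $d(0,E)=1$. Let $x_*$ minimize $I$ on $E$, so that $0<I(x_*)\le b$.

For $\gamma<I(x_*)$, some compact neighbourhood of $\{I\le\gamma\}$ misses $E$, and hence misses $E_j/s_j$ for large $j$. The upper bound in the definition of tail rate therefore gives

$$\limsup s_j^{-2}\log\big(Q_1(E_j)+e^{-bs_j^2}\big)\le-I(x_*).$$

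On the other hand, $E_j^\eta/s_j$ eventually contains a fixed neighbourhood of $(1-\eta/2)x_*$. So

$$\liminf s_j^{-2}\log Q_2(E_j^\eta)\ge-(1-\eta/2)^2I(x_*)>-I(x_*).$$

This is a contradiction. □

Let $\mathcal G$ be the set of continuous homogeneous maps $g:Z\to C$ for which $g_*\mu$ has tail rate $I$. Call $g$ *$\varepsilon$-matched* if some coupling of $\mu$ and $P$ is carried by $\{(z,x)\mid|x-g(z)|\le\varepsilon\|z\|\}$.

**Proposition 4.2.** *Assume (4.1) and (4.2). If $g\in\mathcal G$ is $\varepsilon$-matched and $\varepsilon,\varepsilon'>0$, then some $g'\in\mathcal G$ with $\|g'-g\|\le3\varepsilon$ is $\varepsilon'$-matched.*

**Proof.** *Step 1: constants.* Put $Q=g_*\mu$, $\Lambda=\|g\|+3\varepsilon$ and $\eta=\min\{1/2,\varepsilon'/(2\Lambda)\}$. In (4.3) and (4.5), $E$ denotes a nonempty Borel subset of $C$. By two applications of Lemma 4.1 there is $R_0\ge1$ such that

$$P(E)+Q(E)+e^{-b\,d(0,E)^2}\le\tfrac12P(E^\eta)\quad\text{if }d(0,E)\ge R_0. \tag{4.3}$$

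By (4.2) there is $r\in(0,1/\Lambda]$ such that

$$\mu(s\mathbb B)\le\tfrac12m(R_0,\varepsilon's/2)\quad\text{for }0<s\le r. \tag{4.4}$$

Put $m_0=m(R_0,\varepsilon'r/2)$ and $\theta=m_0/8$. By Lemma 4.1 there is $R_1\ge R_0$ such that

$$P(E)+e^{-b\,d(0,E)^2}\le\theta\,Q(E^\eta)\quad\text{if }d(0,E)\ge R_1. \tag{4.5}$$

Finally put $\delta=\frac18\min\{m_0,\,m(R_1,\eta R_0)\}$, and choose $R_2$ with $\mu(R_2\mathbb B)\ge1-\delta$.

*Step 2: a measurable correction.* Let $\pi$ be a coupling showing that $g$ is $\varepsilon$-matched. Put $\tilde P=\pi(R_2\mathbb B\times\cdot)$, $\tilde Q=g_*(\mu|R_2\mathbb B)$ and

$$Q^*=Q+(1-\theta)(\tilde P-\tilde Q).$$

This is a law on $C$ that agrees with $Q$ outside a bounded set. For all Borel sets $E$,

$$\theta Q(E)\le Q^*(E)\le P(E)+Q(E),\qquad Q^*(E)\ge(1-\theta)P(E)-\delta. \tag{4.6}$$

Partition $R_2\mathbb B\setminus\{0\}$ into countably many Borel sets $Z_i$ such that $\|z'\|\le\frac32\|z\|$ and $|g(z')-g(z)|\le\varepsilon\|z\|$ whenever $z,z'\in Z_i$. By (M1), choose $g^*:Z_i\to C$ carrying $\mu|Z_i$ to

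$$(1-\theta)\,\pi(Z_i\times\cdot)+\theta\,g_*(\mu|Z_i).$$

This measure is carried by the points $x$ that satisfy $|x-g(z)|\le\frac52\varepsilon\|z\|$ for all $z\in Z_i$. Put $g^*=g$ elsewhere. Then $g^*$ has law $Q^*$, and after a change on a null set $|g^*(z)-g(z)|\le\frac52\varepsilon\|z\|$ everywhere.

*Step 3: a continuous correction.* Put $M=4b\Lambda^2$. Choose a compact $K\subset S\cap R_2\mathbb B$ on which $g^*$ is continuous, with $\mu(R_2\mathbb B\setminus K)\le\frac\delta2e^{-MR_2^2}$. Define $u(\hat z)=g^*(z)/\|z\|$ on $\hat K$. By Tietze's theorem followed by projection onto $C$, extend $u$ to a continuous map of the unit sphere into $C$.

For small $\rho$ we have $|u(\hat z)-g(\hat z)|\le3\varepsilon$ on $N=N(K,\rho)$. By Lemma 2.2 we may also arrange that

$$\mu\{z\in N\setminus K\mid\|z\|\ge t\}\le\tfrac\delta2e^{-Mt^2}\quad\text{for all }t\ge0.$$

Put $\chi(z)=\max\{0,1-d(\hat z,\hat K)/\rho\}$ and

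$$g'(z)=(1-\chi(z))\,g(z)+\chi(z)\,\|z\|\,u(\hat z),\qquad g'(0)=0.$$

Then $g':Z\to C$ is continuous and homogeneous, and $\|g'-g\|\le3\varepsilon$.

The maps $g'$ and $g^*$ agree outside $(R_2\mathbb B\cup N)\setminus K$, and both are bounded by $\Lambda\|z\|$. Hence $Q'=g'_*\mu$ satisfies

$$|Q'(E)-Q^*(E)|\le\delta\,e^{-4b\,d(0,E)^2}\quad\text{for all Borel sets }E. \tag{4.7}$$

This error does not affect the tail rate. For closed $E\subset C$ we have $\inf_EI\le b\,d(0,E)^2$, which preserves the upper bound. For a small neighbourhood $O$ of $x\in C\setminus\{0\}$ we have $I(x)<4b\,d(0,O)^2$, which preserves the lower bound. The lower bound at $0$ is trivial. Since $Q^*=Q$ outside a bounded set, it follows that $g'\in\mathcal G$.

*Step 4: matching.* Let $\Gamma=\{(z,x)\in(Z\setminus\{0\})\times C\mid|x-g'(z)|\le\varepsilon'\|z\|\}$. Fix a compact set $A\subset Z\setminus\{0\}$ and put $V=C\setminus\Gamma(A)$. By (M2) it suffices to prove

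$$\mu(A)+P(V)\le1. \tag{4.8}$$

We may assume that $A$ and $V$ are nonempty. One of the following three cases applies.

*Case 1: $s=d(0,V)\ge R_0$.* If $|g'(z)-x|<\eta|x|$, then $|x|\le2|g'(z)|$, and so $|g'(z)-x|\le\varepsilon'\|z\|$. Hence $V^\eta$ misses $g'(A)$, and it is enough to show $P(V)\le Q'(V^\eta)$. Since $d(0,V^\eta)\ge s/2$, (4.7) gives

$$Q'(V^\eta)\ge Q^*(V^\eta)-\delta e^{-bs^2}.$$

If $s\ge R_1$, the right side is at least $P(V)$ by (4.5) and (4.6). If $s<R_1$, then $P(V^\eta)\ge m(R_1,\eta R_0)\ge8\delta$. In that case (4.6) and (4.3) give

$$Q'(V^\eta)\ge\tfrac78P(V^\eta)-2\delta\ge\tfrac58P(V^\eta)\ge P(V).$$

*Case 2: $d(0,V)<R_0$, and some $z_0\in A$ has $\|z_0\|\ge r$ and $|g'(z_0)|\le R_0$.* The set $E=g'(\{z\in A\mid\|z\|\ge r\})$ is at distance at least $\varepsilon'r$ from $V$. Join $g'(z_0)$ by a segment to a point of $V$ of norm less than $R_0$. The segment contains a point $y\in C$, with $|y|\le R_0$, that is equidistant from $E$ and $V$. The ball $B(y,\varepsilon'r/2)$ misses both sets, so $P(E)+P(V)\le1-m_0$.

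Applying (4.6) to the complement of $E$, and then (4.7), gives $Q'(E)\le P(E)+\theta+2\delta$. With (4.4) we obtain

$$\mu(A)\le\mu(r\mathbb B)+Q'(E)\le\tfrac12m_0+P(E)+\tfrac38m_0,$$

and (4.8) follows.

*Case 3: $A=A_1\cup A_2$, where $A_1=A\cap r\mathbb B$ and $A_2=\{z\in A\mid|g'(z)|\ge R_0\}$.* Suppose that $A_1$ is nonempty, and let $z_1$ be a point of largest norm $s$ in it. Then $|g'(z_1)|\le\Lambda r\le R_0$, and (4.4) gives

$$\mu(A_1)\le\tfrac12P\big(B(g'(z_1),\varepsilon's)\big)\le\tfrac12P(\Gamma(A)).$$

Suppose that $A_2$ is nonempty, and put $E=g'(A_2)$. Then $E^\eta\cap C\subset\Gamma(A)$. By (4.7), (4.6) and (4.3),

$$\mu(A_2)\le Q'(E)\le P(E)+Q(E)+e^{-b\,d(0,E)^2}\le\tfrac12P(\Gamma(A)).$$

Adding the two bounds gives (4.8). □

**Theorem 4.3.** *Let $P$ be a law on $X$.*

*(a) Suppose that $P$ is the law of $f'(\bar z;\mathfrak z)$ for a Hadamard differentiable $f$ and a centered Gaussian $\mathfrak z$. Then $P$ has a tail rate $I$, the set $L=\{I\le1/2\}$ is locally connected, and $\operatorname{supp}P=\operatorname{cl}\{I<\infty\}$.*

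*(b) Conversely, suppose that $P$ has a tail rate $I$, that $L$ is locally connected, and that (4.1) holds. Then for every centered Gaussian $\mu$ of infinite rank satisfying (4.2), $P$ is the law of $f'(\bar z;\mathfrak z)$ for some continuous Hadamard differentiable $f$. Such a $\mu$ exists on Hilbert space.*

**Proof.** (a) Put $g=f'(\bar z;\cdot)$. By (G3) the tail rate exists, and $L$ is the image under $g$ of the unit ball of $H$. That ball is a compact convex subset of $Z$, hence locally connected. A continuous image in $X$ of a compact locally connected space is locally connected. Finally, (G1) gives $\operatorname{supp}P=\operatorname{cl}g(H)=\operatorname{cl}\{I<\infty\}$.

(b) The set $L\subset C$ is compact, star-shaped and locally connected. By the Hahn–Mazurkiewicz theorem there is a continuous map $p$ of the circle onto $L$. Let $(\varrho,\omega)$ be the polar coordinates of $(\xi_1(z),\xi_2(z))$, and put $g_0(z)=\varrho\,p(\omega)$. This map is continuous and homogeneous. By (G3), applied in the plane, its law has tail rate

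$$\inf\{\varrho^2/2\mid x\in\varrho L\}=I(x).$$

So $g_0\in\mathcal G$.

We claim that for large $\kappa$ one has $P\{|x|\le\kappa t\}\ge\mu(t\mathbb B)$ for all $t>0$. For $t$ below some $t_0$ this follows from (4.2), for any $\kappa\ge1$. For $t\ge t_0$ it holds once $\kappa$ is large, because the tail of $|x|$ has a Gaussian upper bound and the tail of $\|z\|$ has a Gaussian lower bound. Coupling the two norms monotonically gives a coupling of $\mu$ and $P$ with $|x|\le\kappa\|z\|$. Thus $g_0$ is $\varepsilon_0$-matched, with $\varepsilon_0=\kappa+\|g_0\|$.

Put $\varepsilon_k=2^{-k}$ for $k\ge1$. Proposition 4.2 yields $\varepsilon_k$-matched maps $g_k\in\mathcal G$ with $\|g_{k+1}-g_k\|\le3\varepsilon_k$. They converge uniformly on bounded sets to a continuous homogeneous map $g$. For every $k$ there is a coupling of $\mu$ and $P$ with

$$|x-g(z)|\le(\varepsilon_k+\|g_k-g\|)\,\|z\|.$$

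Letting $k\to\infty$ gives $g_*\mu=P$. Take $f=g$ and $\bar z=0$. □

On the line the additional hypotheses of (b) follow from the conclusions of (a), so the classification is complete.

**Corollary 4.4.** *A real random variable $\mathbf x$ has the law of $f'(\bar z;\mathfrak z)$ for some Hadamard differentiable $f$ and some centered Gaussian $\mathfrak z$ if and only if, for each sign, one of the following holds:*

*(i) $\Pr\{\pm\mathbf x>0\}=0$;*

*(ii) the support of $\pm\mathbf x$ contains $(0,\infty)$, and $\lim_{t\to\infty}t^{-2}\log\Pr\{\pm\mathbf x>t\}$ exists in $(-\infty,0)$.*

**Proof.** In Theorem 4.3(a), the case $I(\pm1)=\infty$ gives (i). The case $I(\pm1)<\infty$ gives (ii), with limit $-I(\pm1)$.

Conversely, denote the limits by $-a_\pm$, with $a_\pm=\infty$ in case (i). Taking differences of tail probabilities shows that $\mathbf x$ has the tail rate given by $I(0)=0$ and $I(\pm s)=a_\pm s^2$ for $s>0$. The support is $\{0\}$, a closed half-line or $\mathbb R$. So (4.1) holds and $L$ is an interval, and Theorem 4.3(b) applies. □

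**Example 4.5.** Let $\zeta$ be standard normal, and let $\mathbf k$ be independent of it with $\Pr\{\mathbf k=k\}=2^{-k}$ for $k\ge1$. The law $P$ of $2^{-\mathbf k}\lfloor2^{\mathbf k}\zeta\rfloor$ is carried by the dyadic rationals. It has support $\mathbb R$ and tail rate $x^2/2$, and $m(R,s)\ge c_Rs^2$ for $s\le1$. By (2.2), condition (4.2) holds for every $\mu$ of infinite rank.

Take for $\mu$ the law of the Brownian bridge in $L^2[0,1]$. Let $\mathbf z_\nu$ be the empirical distribution function of a uniform sample of size $\nu$, and $\bar z$ the uniform distribution function. Translating the function of Theorem 4.3(b), we obtain a continuous functional $f$, Hadamard differentiable at $\bar z$, such that $\sqrt\nu\,[f(\mathbf z_\nu)-f(\bar z)]$ converges in distribution to the purely atomic law $P$.

**Example 4.6.** Local connectedness is a real restriction. Let $\zeta$ be standard normal in $\mathbb R^2$. Let $\mathbf e$ be an independent unit vector whose support $E$ is a Cantor subset of the circle. Let $P$ be the equal mixture of the laws of $\zeta$ and $2|\zeta|\mathbf e$.

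The tail rate of $P$ is $|x|^2/8$ on the rays through $E$ and $|x|^2/2$ elsewhere, so (4.1) holds. But $L$ is the union of the unit disc and $[0,2]E$, which is not locally connected. Hence $P$ is not the limit for any Hadamard differentiable function. Since $P$ dominates half the law of $\zeta$, it is $\mu$-thick for every $\mu$ of infinite rank. By Theorem 3.1 it is the limit for an almost surely Hadamard differentiable function.

**Remark 4.7.** The functional in Example 4.5 cannot be Lipschitzian near $\bar z$. For a real Lipschitzian $f$, the usual fibering argument (cf. [8]) shows that the limit law is absolutely continuous away from $0$.

Indeed, $g=f'(\bar z;\cdot)$ is then Lipschitzian, so its restriction to $\operatorname{supp}\mu$ has a continuous linear Gâteaux derivative $Dg(z)$ for $\mu$-almost all $z$ [17]. Homogeneity gives $Dg(z)z=g(z)$. Where $g(z)\ne0$, therefore, $Dg(z)h\ne0$ for some $h$ in a fixed countable dense subset of $H$. Let $E\subset\mathbb R$ be a null Borel set. On each line parallel to $h$, the points where $g\in E$ and the derivative along $h$ is nonzero form a null set. The conditional laws of $\mu$ on these lines have densities, so $\mu\{g\in E\setminus\{0\}\}=0$.

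We have not characterized the limit laws of Lipschitzian functions. Nor have we characterized those of Hadamard differentiable vector functions when (4.1) fails.
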